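# Deconvolution along lineages: the boundary determines the minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lee et al. (2013) estimate a distribution of nonnegative mutation effects from $n$ differences of consecutive noisy measurements, which they treat as independent. We retain the dependence produced by independent normal errors, of known variance $\sigma^2$, in the measurements themselves. We find the minimax integrated squared error over Sobolev classes of integer order $\alpha$ on the half-line, with unbounded support allowed. Suppose the Laplace transform of the target is at least half that of a reference distribution, written $e^{-\Psi}$. For independent differences the rate is $(\log n)^{-\alpha}$. For lineages of length at least $\log n$ it is $\tau^{-2\alpha}$, where $\tau^2\Psi(\tau)=(\log n)^2$. This rate is never slower than $(\log n)^{-4\alpha/3}$, even when there is no atom. For densities that jump at the origin and lie in a Sobolev ball of squared radius $L$ about an exponential density, we find the exact constant for every lineage length. With long lineages and no atom the risk is asymptotic to $L\{16\sigma^2\log\log n/(\log n)^2\}^\alpha$. Over a Sobolev ball of densities on the whole line, longer lineages bring no first-order gain.

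**AMS subject classifications:** Primary 62G07; secondary 62C20, 62G20.

**Keywords and phrases:** Boundary effect, exact constant, Laplace transform, measurement error, minimax lower bound, mixture distribution.

## Contents

1. Introduction
2. Description of the lineage design
3. Model and methodology
4. Optimality of the proposed estimators

Appendix: Proofs

References

## 1. Introduction

In a mutation accumulation experiment, a virus lineage is propagated over time and its plaque size is measured repeatedly (Burch et al., 2007). The true decline between two measurements is zero or positive, and its distribution is the object of interest. Lee et al. (2013) proposed sieve estimators for this distribution that respect both the atom and the boundary at zero. They proved consistency for independent observations, and gave no rates. We ask how accurate any estimator can be in such an experiment.

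The relevant earlier work falls into two groups. The first concerns independent observations. Normal errors lead to logarithmic rates (Carroll and Hall, 1988; Fan, 1991), and Efromovich (1997) obtained sharp results for supersmooth errors. Mixtures with an atom were treated by van Es et al. (2008). For these, Gugushvili et al. (2011) showed that the minimax integrated squared error over Sobolev classes of order $\alpha$ remains of order $(\log n)^{-\alpha}$. Zhang and Karunamuni (2009) constructed boundary kernels. Carpentier et al. (2021) used the empirical Laplace transform to show that one-sided effects permit faster estimation of a null location.

The second group uses several linked measurements. Recovering a latent distribution from joint characteristic functions goes back to Kotlarski (1967) and Li and Vuong (1998). Bonhomme and Robin (2010) developed this approach for a fixed number of measurements and applied it to permanent and transitory components of earnings, a setting close to ours. Gassiat et al. (2020) proved identifiability and consistency for stationary Markov chains observed in unknown noise. We know of no earlier result in which the left tail of an atom-free increment distribution determines the minimax rate for its whole density.

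Our results rest on two features of the experiment:

1. each measurement error enters two consecutive differences, with opposite signs;
2. the effects are nonnegative.

Neither feature alone changes the rate $(\log n)^{-\alpha}$ over the classes we consider. Together they raise the exponent to a value between $4\alpha/3$ and $2\alpha$, according to how much mass lies near zero.

The proofs use three ideas: *frequency paths*, *analytic continuation* and *hidden normal components*. Normal noise penalizes only the changes in frequency between consecutive differences, so a high frequency can be reached by many small steps. Each step costs a factor of the characteristic function of the effects, and nonnegativity prevents these factors from being too small on average. For the lower bounds, we show that a block of effects usually contains an almost exactly normal component. Such a component interrupts every frequency path, and the probability that it is absent determines the risk.

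Section 2 describes the design. Section 3 gives the model and the estimators. Section 4 states the theorems, which are proved in the Appendix.

## 2. Description of the lineage design

The data analysed by Lee et al. (2013) come from 10 lineages, each measured at 40 times. An observation is the decline between two consecutive measurements. It is modelled as a mutation effect plus a normal error, the error being attributed to the difficulty of measuring a plaque.

If each measurement has its own independent error, then the error in a decline is the difference of two such errors. We take this as our model, and have not tested it on the data. The starting size of each lineage is regarded as unknown, so we use only the declines.

Lee et al. expect the density of the positive effects to jump at zero, and they find the traditional exponential model adequate for their data. This is the setting of our exact result, Theorem 2.

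## 3. Model and methodology

### 3.1. Model

There are $N$ independent lineages, each measured $\ell\ge2$ times. In each lineage we observe

$$Y_j=X_j+\varepsilon_j-\varepsilon_{j-1},\qquad 1\le j\le \ell-1. \tag{3.1}$$

The $X_j$ have distribution $F$, the $\varepsilon_j$ are $N(0,\sigma^2)$ with $\sigma>0$ known, and all these variables are independent. The sample size is $n=N(\ell-1)$. Limits are taken as $n\to\infty$, and $\ell$ may depend on $n$ in any way. The case $\ell=2$ is the independent model of Lee et al., with error variance $2\sigma^2$.

Except in Theorem 3,

$$F=p\,\delta_0+(1-p)f(x)\,dx,$$

where $f$ is a density on $(0,\infty)$ and $p$ may be zero. We fix an integer $\alpha\ge1$. Derivatives and the $L^2$ norm $\|\cdot\|$ are taken on $(0,\infty)$, so a jump at zero is not penalized. We write

$$\Lambda=\log n,\qquad \psi(z)=Ee^{-zX}\quad(\operatorname{Re}z\ge0).$$

### 3.2. A ratio estimator

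Let $z=(z_1,\dots,z_d)$ have entries with nonnegative real parts. Put $z_0=z_{d+1}=0$ and

$$Q(z)=\sum_{j=0}^d(z_{j+1}-z_j)^2,\qquad H(z)=\exp\Big\{-\sum_{j=1}^d z_jY_j-\tfrac12\sigma^2Q(z)\Big\}.$$

Summation by parts in (3.1) gives

$$EH(z)=\prod_j\psi(z_j),\qquad E|H(z)|^2=e^{\sigma^2Q(\operatorname{Re}z)+\sigma^2Q(\operatorname{Im}z)}\prod_j\psi(2\operatorname{Re}z_j). \tag{3.2}$$

To estimate $\psi(it)$, choose $2\le m\le\ell$ and cut each lineage into $\lfloor\ell/m\rfloor$ disjoint windows of $m$ measurements. Let $\bar H$ be the average of $H$ over all windows.

A *path* is a vector $z=z(u)$ of length $m-1$, indexed by $u\in[0,1]$, with one distinguished entry equal to $it$. Delete that entry to obtain $z'$, and compute $H(z')$ from the first $m-2$ differences of a window. With $D(u)=\prod_j\psi(z_j')$ we have

$$E\bar H(z')=D,\qquad E\bar H(z)=\psi(it)D.$$

Define $\hat\psi(it)$ to be the point of the closed unit disc nearest to

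$$\int_0^1\bar H(z)\,\overline{\bar H(z')}\,du\Big/\int_0^1|\bar H(z')|^2\,du, \tag{3.3}$$

with $0/0=0$. Negative $t$ are handled by conjugation.

### 3.3. A boundary-corrected density estimator

Put $g=(1-p)f$. Integration by parts gives

$$z^\alpha\psi(z)=P(z)+V(z),\qquad P(z)=pz^\alpha+\sum_{k=0}^{\alpha-1}g^{(k)}(0+)z^{\alpha-1-k}, \tag{3.4}$$

where $V$ is the Laplace transform of $g^{(\alpha)}$.

Given a cut-off $T$, choose $\tilde F$ in the parameter class to minimize the $L^2(-T,T)$ distance between $\tilde\psi(it)$ and $\hat\psi(it)$, to within $1/n$. Using a countable dense subset makes this choice measurable. A tilde marks quantities belonging to $\tilde F$.

Let $\hat g$ be the function with Fourier transform

$$\tilde\psi(it)-\tilde p\quad(|t|\le T),\qquad (it)^{-\alpha}\tilde P(it)-\tilde p\quad(|t|>T).$$

Our estimator is $\hat f=\hat g/(1-\tilde p)$ on $(0,\infty)$. Taking its positive part can only reduce the loss.

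### 3.4. Parameter selection

We use two kinds of path. The values of $k$, $m$ and $T$ are given in Section A.3.

#### 3.4.1. Paths for a general boundary

Choose an integer $1\le k\le\ell/2$ and put $h=T/k$. For $(r-1)h<t\le rh$, where $1\le r\le k$, take $m=2r$ and

$$z(u)=i(\omega_1,\dots,\omega_{r-1},t,\omega_{r-1},\dots,\omega_1),\qquad\omega_j=(j-1+u)h. \tag{3.5}$$

Averaging over $u$ protects against zeros of $\psi$.

#### 3.4.2. Paths for a boundary jump

Choose $2\le m\le\ell$ and put $j_*=\lfloor m/2\rfloor$. Let $\omega_j$ interpolate linearly between $\omega_0=0$, $\omega_{j_*}=t$ and $\omega_m=0$. Let $d_j$ be the distance from $j$ to $\{0,j_*,m\}$. Independently of $u$, take

$$z_{j_*}=it,\qquad z_j=\Lambda^{1/3}+\frac{d_j}{\log\Lambda}+i\omega_j\quad(1\le j<m,\ j\ne j_*). \tag{3.6}$$

The real parts give most weight to windows in which the lineage hardly declines, except at $j_*$.

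## 4. Optimality of the proposed estimators

For a class $\mathcal F$, let

$$\mathcal R_n(\mathcal F)=\inf_{\hat f}\sup_{F\in\mathcal F}E\|\hat f-f\|^2,$$

where the infimum is over all estimators in model (3.1).

Fix $p_1<1$ and $L>0$. Let $F_0=p_0\delta_0+(1-p_0)f_0\,dx$ be any distribution on $[0,\infty)$ with $0\le p_0<p_1$ and $\|f_0^{(\alpha)}\|^2<L$. Write its Laplace transform as $\psi_0(\lambda)=e^{-\Psi(\lambda)}$. Let $\mathcal F(F_0)$ consist of the distributions satisfying:

- (R1) $p\le p_1$ and $\|f^{(\alpha)}\|^2\le L$;
- (R2) $\psi(\lambda)\ge\frac12\psi_0(\lambda)$ for all $\lambda>0$.

Condition (R2) is a lower bound on the left tail. It holds, for example, if $F(x)\ge F_0(x)/2$ for all $x$. Define $\tau_n$ and $t_n$ by

$$\tau_n^2\Psi(\tau_n)=\Lambda^2,\qquad t_n=\min\{\tau_n,(\ell\Lambda)^{1/2}\}.$$

The function $\Psi$ is increasing and concave with $\Psi(0)=0$, so $\Psi(1)\le\Psi(\lambda)\le\lambda\Psi(1)$ for $\lambda\ge1$. Hence, for positive constants $c$ and $C$,

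$$c\Lambda^{2/3}\le\tau_n\le C\Lambda. \tag{4.1}$$

**Theorem 1.** *For every such $F_0$ and every sequence of lineage lengths,*

$$\mathcal R_n\{\mathcal F(F_0)\}\asymp t_n^{-2\alpha}.$$

For bounded $\ell$ the rate is $(\log n)^{-\alpha}$, whatever $F_0$ may be. For $\ell\ge\log n$, and $F_0$ satisfying the assumptions above, we obtain the following rates. In the table $b>0$.

| Behaviour of $F_0$ at zero | Order of $\Psi(\lambda)$ | Minimax rate |
|---|---|---|
| No mass near zero | $\lambda$ | $(\log n)^{-4\alpha/3}$ |
| $-\log F_0(x)\asymp x^{-b}$ | $\lambda^{b/(1+b)}$ | $(\log n)^{-4\alpha(1+b)/(2+3b)}$ |
| Lognormal | $(\log\lambda)^2$ | $(\log\log n)^{2\alpha}(\log n)^{-2\alpha}$ |
| $F_0(x)\asymp x^b$ | $\log\lambda$ | $(\log\log n)^{\alpha}(\log n)^{-2\alpha}$ |
| An atom | $1$ | $(\log n)^{-2\alpha}$ |

We next give the exact risk near the exponential model. Fix $\gamma>0$, $L>0$ and $0\le p_0\le p_1<1$, and put $e_\gamma(x)=\gamma e^{-\gamma x}$. Let $\mathcal E$ consist of the distributions satisfying:

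- (R3) $p_0\le p\le p_1$ and $\|(f-e_\gamma)^{(\alpha)}\|^2\le L$;
- (R4) $f(0+)\ge\gamma/2$.

With $\rho(m)=\lfloor m^2/4\rfloor/m$, define for large $n$

$$\kappa_n=-\log(p_0+1/\Lambda),\qquad m_n=\min\Big\{\ell,\Big\lfloor\frac{\Lambda}{2\kappa_n}\Big\rfloor\Big\},\qquad T_n^2=\frac{\rho(m_n)(\Lambda-\kappa_nm_n)}{\sigma^2}.$$

**Theorem 2.** *For every sequence of lineage lengths, $\mathcal R_n(\mathcal E)\sim LT_n^{-2\alpha}$. In particular, if $\ell\ge\Lambda/(2\kappa_n)$, then*

$$\mathcal R_n(\mathcal E)\sim\begin{cases}L\left\{\dfrac{16\sigma^2\log\log n}{(\log n)^2}\right\}^\alpha,&p_0=0,\\[3mm] L\left\{\dfrac{16\sigma^2\log(1/p_0)}{(\log n)^2}\right\}^\alpha,&p_0>0.\end{cases}$$

Thus a jump at the boundary is worth as much as an atom of mass $1/\log n$. The theorem also settles a design question to first order. For a given $n$, nothing is gained by extending lineages beyond length $\Lambda/(2\kappa_n)$. Using a fixed fraction $a\in(0,1)$ of that length multiplies the risk by $\{a(2-a)\}^{-\alpha}$.

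The last theorem shows that the gain disappears when the boundary is removed.

**Theorem 3.** *Let $\mathcal G$ be the class of densities on $\mathbb R$ with $\|f^{(\alpha)}\|^2\le L$, all norms now being taken on $\mathbb R$. For every sequence of lineage lengths,*

$$\mathcal R_n(\mathcal G)\sim L(2\sigma^2/\log n)^\alpha.$$

The proofs also give $E(\tilde p-p)^2=O\{(t_n\log n)^{-2\alpha-1}\}$ in Theorem 1, and the same bound with $T_n$ in Theorem 2. We do not claim that these bounds for $p$ are optimal.

Our estimators use knowledge of $\sigma$ and of the parameter class. Our lower bounds place a small mass far from zero, so they do not cover classes with a fixed compact support, as assumed in the consistency theorems of Lee et al. All the results are asymptotic.

## Appendix: Proofs

Throughout, $n$ is large. The positive constants $c,C$ and the $o(\cdot)$ terms are uniform over the class in question.

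In both half-line classes, $\|f\|_\infty$ and $\|f^{(k)}\|$, $0\le k\le\alpha$, are uniformly bounded. This follows by squaring the standard inequality

$$\|f\|_{W^{\alpha,2}(I)}\le C\big(\|f\|_{L^1(I)}+\|f^{(\alpha)}\|_{L^2(I)}\big)$$

and summing over unit intervals $I$.

### A.1. Error of the ratio estimator

**Lemma 1.** *If $E|H(z)|^2$ and $E|H(z')|^2$ are at most $M$ for every $u$, then*

$$E|\hat\psi(it)-\psi(it)|^2\le\frac{128\,mM}{n\int_0^1|D|^2\,du}.$$

*Proof.* In this proof norms are in $L^2(0,1)$. Write $\bar H(z')=D+e_0$ and $\bar H(z)=\psi(it)D+e_1$. There are at least $n/(2m)$ independent windows, so $E\|e_j\|^2\le2mM/n$.

If $\|e_0\|\le\|D\|/2$, then (3.3) differs from $\psi(it)$ by at most

$$\frac{\|e_1-\psi(it)e_0\|}{\|D+e_0\|}\le\frac{2(\|e_0\|+\|e_1\|)}{\|D\|}.$$

Otherwise $|\hat\psi-\psi|\le2\le4\|e_0\|/\|D\|$. In both cases $|\hat\psi-\psi|\le4(\|e_0\|+\|e_1\|)/\|D\|$. Square and take expectations. ∎

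### A.2. Error of the boundary correction

We use the following classical fact (Garnett, 2007, Chapter II). If $G$ belongs to the Hardy space $H^2$ or $H^\infty$ of the right half-plane, then for $x>0$,

$$\log|G(x)|\le\int\log|G(it)|\,\mu_x(dt),\qquad\mu_x(dt)=\frac{x\,dt}{\pi(x^2+t^2)}. \tag{A.1}$$

The next proof adapts the usual two-constants argument.

**Lemma 2.** *Consider either $\mathcal F(F_0)$ or $\mathcal E$. Suppose that $T\to\infty$, that $T\le C\Lambda$, and that for some fixed $\delta\in(0,1)$ we have $E|\hat\psi(it)-\psi(it)|^2\le n^{-\delta}$ uniformly over the class and over $|t|\le T$. Then, uniformly,*

$$E\|\hat f-f\|^2\le\{L+o(1)\}T^{-2\alpha},\qquad E(\tilde p-p)^2\le C(T\Lambda)^{-2\alpha-1}.$$

*Proof.* By Markov's inequality and the choice of $\tilde F$,

$$\int_{-T}^T|\tilde\psi(it)-\psi(it)|^2\,dt\le n^{-\delta/2} \tag{A.2}$$

outside an event of probability $O(Tn^{-\delta/2})$. Both losses are uniformly bounded, so we may assume (A.2).

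Write $\tilde P-P=\sum_{k=0}^\alpha b_kz^k$. Put $W=c_0T\Lambda$, where $c_0$ is a small constant chosen below, and $B=\sum_k|b_k|W^k$. We claim that

$$B\le CW^{-1/2}. \tag{A.3}$$

We may suppose that $B\ge W^{-1/2}$. By (3.4), the function

$$G(z)=z^\alpha\{\tilde\psi(z)-\psi(z)\}\Big(\frac{W}{z+W}\Big)^{\alpha+1}$$

is in $H^2$, and $\int|G(it)|^2dt\le C(B^2W+1)\le CB^2W$.

Let $x\in[W,2W]$. The density of $\mu_x$ is at most $1/(\pi W)$, and $\mu_x[-T,T]\ge T/(2\pi W)$. Let $w(t)=n^{\delta/3}$ on $[-T,T]$ and $w(t)=1$ elsewhere. By (A.2), $\int|G|^2w\,d\mu_x\le CB^2$. Now (A.1) and Jensen's inequality give

$$\log|G(x)|^2\le\log\int|G|^2w\,d\mu_x-\int\log w\,d\mu_x\le\log(CB^2)-\frac{\delta}{6\pi c_0}.$$

Also $|\tilde V(x)-V(x)|\le CW^{-1/2}$, by the Cauchy–Schwarz inequality. All norms on polynomials of degree at most $\alpha$ are equivalent, so

$$B\le C\max_{[W,2W]}|\tilde P-P|\le Ce^{-\delta/(12\pi c_0)}B+CW^{-1/2}.$$

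Here $C$ does not depend on $c_0$. Taking $c_0$ small proves (A.3). Since $b_\alpha=\tilde p-p$, the bound for $\tilde p$ follows.

On $[-T,T]$, the Fourier transform of $\hat g-g$ has $L^2$ norm $o(T^{-\alpha})$, by (A.2) and (A.3). For $|t|>T$ it equals

$$\sum_{k<\alpha}b_k(it)^{k-\alpha}-(it)^{-\alpha}V(it).$$

The $k$th term of the sum has norm at most $C(T/W)^{k+1/2}T^{-\alpha}=o(T^{-\alpha})$. Moreover,

$$\Big\{\frac1{2\pi}\int_{|t|>T}|V(it)|^2dt\Big\}^{1/2}\le(1-p)\sqrt L+o(1).$$

For $\mathcal E$, the $o(1)$ term is the Fourier tail of the fixed function $e_\gamma^{(\alpha)}$. Thus $\|\hat g-g\|\le\{(1-p)\sqrt L+o(1)\}T^{-\alpha}$. Divide by $1-\tilde p$ and use $|\tilde p-p|=o(T^{-\alpha})$. ∎

### A.3. Upper bounds

*Theorem 1.* Use the paths (3.5), with $T=c_1t_n$ and $k=\max\{1,\lfloor c_1t_n^2/\Lambda\rfloor\}$, where $c_1\le1/2$ is small. Both $z$ and $z'$ are purely imaginary and have at most $2k$ steps, each of size at most $2h$. By (3.2) we may take

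$$M=\exp(8\sigma^2T^2/k)\le\exp(16\sigma^2c_1\Lambda).$$

The function $\log|\psi(i\omega)|$ is even and nonpositive. Applying (A.1) to $\psi$ at $x=T$ therefore gives

$$\int_0^T\log|\psi(i\omega)|\,d\omega\ge\pi T\log\psi(T).$$

By Jensen's inequality, (R2) and (4.1),

$$\log\int_0^1|D|^2du\ge\frac4h\int_0^{T}\log|\psi(i\omega)|\,d\omega\ge-Ck\Psi(\tau_n)\ge-Cc_1\Lambda-o(\Lambda).$$

For small $c_1$, Lemma 1 bounds the mean squared error of $\hat\psi$ by $n^{-1/2}$. Lemma 2 completes the proof.

*Theorem 2.* Use the paths (3.6), with $m=m_n$ and $T^2=(1-\delta)T_n^2$, where $0<\delta<1$. Then

$$Q(\operatorname{Im}z)=t^2/\rho(m),\qquad Q(\operatorname{Re}z)\le4(\Lambda^{1/3}+1)^2+m/\log^2\Lambda=o(\Lambda).$$

Deleting $z_{j_*}$ increases neither quantity, because its real and imaginary parts are both local extrema. We claim that

$$\prod_{j\ne j_*}\frac{\psi(2\operatorname{Re}z_j)}{|\psi(z_j)|^2}\le\exp\{m\kappa_n+o(\Lambda)\}. \tag{A.4}$$

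Suppose first that $p_0>0$. Since $|\psi(z)-p|\le C/\operatorname{Re}z$, each factor is at most $p_0^{-1}(1+C\Lambda^{-1/3})$. As $m\le C\Lambda$, (A.4) follows.

Now suppose that $p_0=0$. We have

$$z\psi(z)=pz+(1-p)\Big\{f(0+)+\int_0^\infty f'(x)e^{-zx}dx\Big\},$$

and the integral is $O\{(\operatorname{Re}z)^{-1/2}\}$. By (R4), $|\psi(z_j)|\ge c(p+1/|z_j|)$. Also $\psi(2\operatorname{Re}z_j)\le p+C/\operatorname{Re}z_j$. The $j$th factor is therefore at most

$$C|z_j|^2/\operatorname{Re}z_j\le C\Lambda^2\log\Lambda/d_j.$$

Put $m'=m-2$, and assume $m'\ge1$, since otherwise the product is empty. Each value of $d_j$ occurs at most four times, so $\prod d_j\ge m'!/4^{m'}\ge(m'/4e)^{m'}$. The logarithm of the product in (A.4) is thus at most

$$m'\log\Lambda+m'\log(C\Lambda\log\Lambda/m').$$

The second term is $o(\Lambda)$ because $m'\le\Lambda/\log\Lambda$. This proves (A.4).

By (3.2) and Lemma 1, for $|t|\le T$,

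$$E|\hat\psi-\psi|^2\le\exp\{-\Lambda+m\kappa_n+(1-\delta)(\Lambda-m\kappa_n)+o(\Lambda)\}\le n^{-\delta/3},$$

since $m\kappa_n\le\Lambda/2$. Apply Lemma 2 and let $\delta\downarrow0$.

*Theorem 3.* Take $m=2$ and $z=(it)$, which does not require $X\ge0$. Lemma 1 gives mean squared error at most $Cn^{-1}e^{2\sigma^2t^2}$. Fourier inversion over $|t|\le T$, with $T^2=(1-\delta)\Lambda/(2\sigma^2)$, has risk at most $LT^{-2\alpha}+CTn^{-\delta}$. Let $\delta\downarrow0$. ∎

### A.4. A testing bound

Let $\zeta$ denote a standard normal variable and $\phi_s$ the $N(0,s^2)$ density. We first show that a gamma variable nearly has a normal component of comparable variance.

**Lemma 3.** *For each integer $r\ge1$ there is a variable $Z$, independent of $\zeta$, such that the law of $Z+\sqrt r\,\zeta/20$ is within $Ce^{-r/3}$ in $L^1$ of the gamma law with shape $r$ and rate 1. The constant $C$ is absolute.*

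*Proof.* Put $k=r-1$, $s=\sqrt r/20$ and $A(a)=E(a+is\zeta)^k$. This is a rescaled monic Hermite polynomial. Its zeros lie in $[-2s\sqrt k,2s\sqrt k]$, and $EA(x+s\zeta)=x^k$. Define

$$\nu(a)=e^{-a-s^2/2}A(a+s^2)/k!.$$

Completing the square gives $\nu*\phi_s(x)=x^ke^{-x}/k!$ for every real $x$. Also $\nu\ge0$ on $[r/10,\infty)$. Since $y^k/k!\le2^{-k}e^{2y}$ for $y\ge0$,

$$|\nu(a)|\le2^{1-k}e^{3|a|+4s^2}.$$

Let $\nu_+$ be the restriction of $\nu$ to $[r/10,\infty)$. The difference between $\nu_+*\phi_s$ and the gamma density is

$$\int\nu(a)\phi_s(x-a)\{I(a\ge r/10)-I(x>0)\}\,da.$$

Its $L^1$ norm is at most

$$\int|\nu(a)|\{I(0\le a<r/10)+e^{-a^2/(2s^2)}\}\,da\le C2^{-r}e^{4s^2}\big(e^{3r/10}+se^{9s^2/2}\big)\le Ce^{-r/3}.$$

Normalize $\nu_+$ to obtain the law of $Z$. ∎

Let $F_*$ be the law of a sum of $R$ independent exponential variables of rate $\beta$, where $R\ge0$ is an independent random integer. Choose an integer $K\ge1$ and numbers $r_0\ge15\Lambda$ and $0<q\le1/2$ such that independent copies of $R$ satisfy

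$$P(R_1+\dots+R_K<r_0)\le q. \tag{A.5}$$

For $s\ge1$, $T>0$, $|\theta|\le1$ and $0<\eta\le1$, let $G_\theta$ have density

$$\phi_s(x-s\Lambda)\{1+\theta\sin T(x-s\Lambda)\}.$$

Let $\mathbb P_\theta$ be the law of the data when $F=(1-\eta)F_*+\eta G_\theta$. Put

$$s_1^2=\frac{r_0}{400\beta^2},\qquad\Delta=\sigma^2\Big(\frac8{s^2}+\frac2{Ks_1^2}\Big),\qquad w(d)=\min(1,q^{d/K-3}),$$

$$S=\sum_{\substack{d_-,d_+\ge1\\ d_-+d_+\le\ell}}w(d_-)w(d_+)\exp\Big\{-\frac{\sigma^2T^2}{1+\Delta}\Big(\frac1{d_-}+\frac1{d_+}\Big)\Big\}.$$

**Proposition 1.** *If $30|\theta|\eta\min(\ell,K)\le1$, then*

$$\|\mathbb P_\theta-\mathbb P_0\|_1\le(e^{nS}-1)^{1/2}+Cn^{-4}.$$

*If $\eta=1$ and $6|\theta|\le1$, the same bound holds with $S=\exp\{-2\sigma^2T^2/(1+8\sigma^2/s^2)\}$.*

*Proof. Step 1: side information.* Call a site $j\in\{1,\dots,\ell-1\}$ *marked* if $X_j$ is drawn from $G_\theta$. Divide the sites of each lineage into consecutive blocks of size $K$, leaving fewer than $K$ over. A block with no marked site is *soft* if its $R_j$ sum to at least $r_0$, and *hard* otherwise.

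Given the $R_j$, the total of a soft block is a gamma variable, independent of the proportions $\xi_j=X_j/\sum X_{j'}$ within the block. By Lemma 3 we may replace each such total by $Z+s_1\zeta$, absorbing any surplus normal variance into $Z$. This changes each $\mathbb P_\theta$ by at most $Cne^{-r_0/3}\le Cn^{-4}$.

Now reveal the marks, the $R_j$ at unmarked sites, the $\xi_j$ and $Z$ of every soft block, and all unmarked $X_j$ outside soft blocks. This can only increase the $L^1$ distance, and the law of the revealed variables does not depend on $\theta$. After subtracting known quantities we observe

$$Y_j=U_j+\varepsilon_j-\varepsilon_{j-1}.$$

Here $U_j=\xi_js_1\zeta_B$ in a soft block $B$, and $U_j=0$ at the other unmarked sites. At marked sites $U_j$ has density $\phi_s(x)(1+\theta\sin Tx)$. When $\theta=0$ these variables are jointly normal and centred.

*Step 2: the second moment.* Consider one lineage, conditionally on the side information. The likelihood ratio is

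$$\mathcal L=E_0\Big\{\prod_{j\text{ marked}}(1+\theta\sin TU_j)\,\Big|\,Y\Big\}.$$

Under $\theta=0$, let $U'$ be a conditionally independent copy of $U$ given $Y$. Expanding the sines gives

$$E_0\mathcal L^2\le\sum_{k,k'}(|\theta|/2)^{|k|_1+|k'|_1}\exp\{-\tfrac12T^2\operatorname{Var}(k\cdot U-k'\cdot U')\}, \tag{A.6}$$

where $k$ and $k'$ have entries in $\{0,\pm1\}$ and are supported on marked sites. Let $J$ be the union of their supports. For a given $J$ the coefficients sum to $(2|\theta|+\theta^2)^{|J|}\le(3|\theta|)^{|J|}$.

Choose $v$ so that $v\cdot Y$ is the average of $E_0(k\cdot U|Y)$ and $E_0(k'\cdot U|Y)$. Splitting each variable into its conditional mean and its residual shows that

$$\operatorname{Var}(k\cdot U-k'\cdot U')\ge\operatorname{Var}(k\cdot U-v\cdot Y)+\operatorname{Var}(k'\cdot U-v\cdot Y).$$

Put $v_0=v_\ell=0$ and extend $v$ to $[0,\ell]$ by linear interpolation. For each soft block $B$, the convex combination $\sum_{j\in B}\xi_jv_j$ equals $v(y_B)$ at some point $y_B$ of the interval spanned by $B$. Therefore

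$$\tfrac12\operatorname{Var}(k\cdot U-k'\cdot U')\ge\frac{s^2}2\sum_{j\text{ marked}}\{I(j\in J)-|v_j|\}^2+s_1^2\sum_{B\text{ soft}}v(y_B)^2+\sigma^2\int_0^\ell v'(y)^2dy. \tag{A.7}$$

*Step 3: clusters.* The *nodes* are the marked sites, the soft blocks and the endpoints $0$ and $\ell$. They are linearly ordered. A *cluster* is a maximal run of consecutive nodes belonging to $J$.

Let $d_-$ be the distance from the first site of a cluster to the preceding node, and $d_+$ the distance from its last site to the following node. Distances to a block are measured to its farthest site. Thus $d_-+d_+\le\ell$, and $d_\pm\ge K$ when the node is a block.

A *flank* is the interval from an end site $j$ of a cluster to the point $y$ representing the adjacent node, with $y=y_B$ for a block. Flanks have disjoint interiors, and each node ends at most two of them. We may therefore assign to each flank its part of the integral in (A.7), and half of the term belonging to each of its ends. Since

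$$1\le\big|1-|v_j|\big|+|v_j-v(y)|+|v(y)|,$$

the Cauchy–Schwarz inequality shows that the flank receives at least

$$\big(4/s^2+d_\pm/\sigma^2+a\big)^{-1}\ge\frac{\sigma^2}{(1+\Delta)d_\pm}.$$

Here $a$ is $4/s^2$, $2/s_1^2$ or $0$ according as the node is a marked site, a block or an endpoint. By (A.6),

$$E_0\mathcal L^2\le\sum_J\ \prod_{\text{clusters }\mathcal C}(3|\theta|)^{|\mathcal C|}\exp\Big\{-\frac{\sigma^2T^2}{1+\Delta}\Big(\frac1{d_-}+\frac1{d_+}\Big)\Big\}. \tag{A.8}$$

*Step 4: averaging over the side information.* Describe a cluster by its sites $j_1<\dots<j_r$ and the numbers $d_\pm$. For it to occur, these sites must be marked. In addition, every block contained in one of the intervals

$$(j_1-d_-+K,\,j_1),\qquad(j_i,\,j_{i+1}),\qquad(j_r,\,j_r+d_+-K)$$

must be hard, reversed intervals being empty. An open subinterval of $(0,\ell)$ with integer ends and length $d$ contains at least $d/K-2$ blocks. By (A.5), these requirements have probability at most

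$$\eta^r\,w(d_-)\,w(d_+)\prod_{i<r}w(j_{i+1}-j_i).$$

For distinct clusters of one configuration, the requirements concern disjoint sets of sites and so are independent.

Now $\sum_{d\le\ell}w(d)\le5\min(\ell,K)$, so $3|\theta|\eta\sum_{d\le\ell}w(d)\le1/2$. Multiply the probability bound by the cluster's factor in (A.8), and sum over $j_1$, the internal gaps, $r$ and $d_\pm$. The total over single clusters is at most

$$(\ell-1)S\sum_{r\ge1}2^{-r}=(\ell-1)S.$$

The sum over collections of clusters is at most the exponential of this quantity. Multiplying over the $N$ independent lineages bounds the full second moment by $e^{nS}$. The first assertion follows from the Cauchy–Schwarz inequality.

If $\eta=1$, every site is marked. There are no soft blocks, and all gaps and flanks have length one. The same sum then gives the second assertion. ∎

### A.5. Lower bounds

For two hypotheses with densities $f_\pm$ and data laws $\mathbb P_\pm$, the parallelogram law gives

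$$\max_\pm E_\pm\|\hat f-f_\pm\|^2\ge\tfrac14\|f_+-f_-\|^2\big(1-\tfrac12\|\mathbb P_+-\mathbb P_-\|_1\big). \tag{A.9}$$

Put $\chi(x)=\phi_s(x)\sin Tx$. As $T\to\infty$, uniformly in $s\ge1$, its norms on $\mathbb R$ satisfy

$$\|\chi\|^2\sim(4\sqrt\pi s)^{-1},\qquad\|\chi^{(\alpha)}\|\sim T^\alpha\|\chi\|.$$

For Theorems 1 and 2 we use $\theta=\pm1$ and condition $G_\theta$ on $(0,\infty)$. This changes the law of the data by $O(ne^{-\Lambda^2/2})$ and does not affect these asymptotic norms. We make this change without further comment.

*Theorem 1.* Write $\tau=\tau_n$. Take $\beta=\tau$, and let $R$ be Poisson with random mean $\tau X_0$, where $X_0\sim F_0$. The passage from $F_0$ to $F_*$ corresponds to the approximation operator of Phillips (1954). The Laplace transform of $F_*$ is

$$\psi_0\{\tau\lambda/(\tau+\lambda)\}\ge\psi_0(\lambda),$$

and its atom is $\psi_0(\tau)\to p_0$.

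We check that smoothness is preserved. Put $\Pi_k(y)=e^{-y}y^k/k!$ and $a_k(g)=\tau\int_0^\infty\Pi_k(\tau y)g(y)\,dy$. With $g_0=(1-p_0)f_0$, the continuous part of $F_*$ has density

$$g_*(x)=\sum_{k\ge0}\Pi_k(\tau x)\,a_{k+1}(g_0).$$

Integration by parts gives $a_{k+1}(g')=\tau\{a_{k+1}(g)-a_k(g)\}$. Hence

$$g_*^{(\alpha)}(x)=\sum_{k\ge0}\Pi_k(\tau x)\,a_{k+1+\alpha}(g_0^{(\alpha)}).$$

Two applications of Jensen's inequality yield

$$\|g_*^{(\alpha)}\|^2\le\tau^{-1}\sum_{k\ge0}a_k\big(|g_0^{(\alpha)}|^2\big)=\|g_0^{(\alpha)}\|^2.$$

Take $s=1$, $T=At_n$ and $\eta=bT^{-\alpha}$, with $A$ large and $b$ small. Since $\|f_0^{(\alpha)}\|^2<L$ and $p_0<p_1$, both hypotheses belong to $\mathcal F(F_0)$. They satisfy $\|f_+-f_-\|\ge c\eta$.

By concavity of $\Psi$,

$$Ee^{-R}=\psi_0\{(1-e^{-1})\tau\}\le e^{-\Psi(\tau)/2}.$$

Markov's inequality shows that (A.5) holds with $K=\lceil40\tau^2/\Lambda\rceil$, $r_0=15\Lambda$ and $q=n^{-5}$. For these values,

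$$\Delta\le C,\qquad K\le C\Lambda,\qquad\min(\ell,K)\le Ct_n^2/\Lambda.$$

Since $\alpha\ge1$ and $t_n\le C\Lambda$, we have $\eta\min(\ell,K)\le Cb$. Proposition 1 therefore applies for small $b$.

The terms of $S$ with $\max(d_-,d_+)>4K$ sum to $O(K^2q)$. There are $O(\Lambda^2)$ other terms, each at most $\exp(-cA^2\Lambda)$. Thus $nS\to0$ for large $A$, and (A.9) gives the lower bound $ct_n^{-2\alpha}$.

*Theorem 2.* Write $\kappa=\kappa_n$ and fix $\delta\in(0,1)$. Take $T=(1+\delta)T_n$ and $s=\log\Lambda$. Define $\eta=(1-p_0)\eta'$ by

$$\eta'\|\chi\|T^\alpha=(1-\delta)\sqrt L.$$

Since $T_n^2\asymp\Lambda m_n$, we have $\eta\to0$. Let $F_*$ have atom $p_*=p_0/(1-\eta)$ and continuous component $e_\gamma$. Both hypotheses then have atom $p_0$. Identifying $G_{\pm1}$ with their densities,

$$f_\pm=e_\gamma+\eta'(G_{\pm1}-e_\gamma).$$

These hypotheses belong to $\mathcal E$, and

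$$\tfrac14\|f_+-f_-\|^2\sim(1-\delta)^2LT^{-2\alpha}. \tag{A.10}$$

Represent $F_*$ with $\beta=\Lambda$. Thus $R=0$ with probability $p_*$, and otherwise $R$ is geometric on $\{1,2,\dots\}$ with success probability $\gamma/\Lambda$. Take

$$K=\lfloor\Lambda/\log^2\Lambda\rfloor,\qquad r_0=\Lambda\log^3\Lambda,\qquad u=\log^{-6}\Lambda.$$

Then $\Delta\to0$ and $ur_0=o(K)$. Applying Markov's inequality to $\exp(-u\sum R_j)$ shows that (A.5) holds with

$$q=e^{ur_0}\{p_*+\gamma/(\Lambda u)\}^K=\exp[-\{1+o(1)\}\kappa K].$$

Also $m_n\ge\min(\ell,K)$, so $\eta\min(\ell,K)\le C(sK/\Lambda)^{1/2}\to0$. Hence Proposition 1 applies.

To bound $S$, note that uniformly in $2\le m\le\ell$,

$$\rho(m)(\Lambda-\kappa m)\le\{1+o(1)\}\sigma^2T_n^2. \tag{A.11}$$

It suffices to check this along subsequences on which $m_n$ is constant or diverges. In the first case $m_n=\ell$, and we use that $\rho$ is increasing and $\kappa=o(\Lambda)$. In the second, $\rho(m)\le m/4$ and $\rho(m_n)\sim m_n/4$, while $x(\Lambda-\kappa x)$ is maximized on $[0,\ell]$ at $\min\{\ell,\Lambda/(2\kappa)\}$.

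Put $m=d_-+d_+$ and $E_m=\sigma^2T_n^2/\rho(m)$. We have $1/d_-+1/d_+\ge1/\rho(m)$ and $\kappa K=o(\Lambda)$. The corresponding term of $S$ is therefore at most

$$\exp[-\{1+o(1)\}\kappa m-(1+\delta)E_m+o(\Lambda)].$$

The terms with $\kappa m>3\Lambda$ sum to $O(n^{-2})$. For the remaining $O(\Lambda^2)$ terms, $m\le7m_n$ and so $E_m\ge c\Lambda$. By (A.11), each of them is at most

$$\exp\{-\Lambda-\delta E_m/2+o(\Lambda)\}\le n^{-1-c\delta}.$$

Hence $nS\to0$. Combine (A.9) with (A.10) and let $\delta\downarrow0$.

*Theorem 3.* Take $\eta=1$, $s=\log\Lambda$ and $T^2=(1+\delta)\Lambda/(2\sigma^2)$. Choose $\theta$ so that $\theta\|\chi\|T^\alpha=(1-\delta)\sqrt L$. Then $\theta\to0$ and $\|\phi_s^{(\alpha)}\|\to0$, so $G_{\pm\theta}\in\mathcal G$. The second part of Proposition 1 applies, with $nS=n^{-\delta+o(1)}$. By (A.9), the risk is at least $\{(1-\delta)^2L+o(1)\}T^{-2\alpha}$. Let $\delta\downarrow0$. ∎
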